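# Polynomial-Time Prediction beyond the Markov Bound for Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of gambling on an arbitrary word of length $n$ is considered, the competitor being the best finite automaton with $S$ states. A polynomial-time prediction method is constructed that knows neither $n$ nor $S$. For the binary alphabet and $2\le S\le n^c$, with $c<1$ fixed, its regret per letter is at most $(1+o(1))\log S/(2\log(n/S))$. Markov approximation gives $(1+o(1))\log S/\log n$, so the bound is improved for $c<1/2$ and halved for $S=n^{o(1)}$. For $S=n^c$ and infinitely many $n$, Ryabko's universal method is shown to have regret at least $c-o(1)$. Under the noisy $k$-XOR hypothesis, every polynomial-time method has regret at least $c/2-o(1)$, so the constant 2 cannot be increased.

## 1. Introduction

When nothing is known about the origin of a sequence, a prediction method can be judged by comparison with a class of algorithms. Ryabko [18] took the class of finite automata and proposed a mixture $\rho$ of Markov predictors that asymptotically does as well as each of them. The speed of this convergence depends on the computation allowed. A mixture over all deterministic automata with $S$ states loses only $O(S\log n/n)$ per letter (cf. [23]), but it has exponentially many terms. We ask what can be done in polynomial time.

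Theorem 3 of [18] asserts that $\rho$ loses at most $C(\alpha)\log n/n$ to an automaton $\alpha$. The argument given there leads to a bound of the form

$$\frac{\log S}{\ell}+O\!\left(\frac{|A|^{\ell}\log n}{n}\right),\qquad \ell=1,2,\dots, \tag{1}$$

where $A$ is the alphabet. In the binary case, for $2\le S\le n$, this gives $(1+o(1))\log S/\log n$. The same Markov approximation underlies [6, 19, 4] for individual sequences and [20, 10] for hidden Markov processes. For automata too large to enumerate, we know of no earlier polynomial-time guarantee with a smaller leading term.

The present work replaces the first term of (1) by $(\log S)/(2\ell)$. The remainder is small as soon as $n$ exceeds $S|A|^\ell$ by a polylogarithmic factor. Thus blocks of length $2\ell$ are exploited when almost none of the possible blocks has yet appeared.

Computational lower bounds for hidden Markov processes were obtained in [20, 10], under related criteria. For the binary alphabet they miss the Markov bound by an unbounded factor. Our conditional lower bound, for $S=n^c$, matches the upper bound within the factor $1/(1-c)$.

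Section 2 treats the prediction of pairs. The main result, Theorem 2, is proved in Section 3. Section 4 gives lower bounds for $\rho$. In particular, the rate printed in [18] does not hold for $\rho$ with a constant depending on $\alpha$ alone, although it does hold for the new method. Section 5 treats random processes and optimality. It is the only section that uses an unproved hypothesis.

As in [18], prediction is measured by Kelly's game [15]. Let $A$ be finite, $|A|\ge2$. After seeing $x_1\cdots x_{t-1}$, a method $J$ stakes the share $P_J(a/x_1\cdots x_{t-1})$ of its capital on each $a\in A$. The winning stake is multiplied by $|A|$. For $x\in A^n$ put

$$P_J(x)=\prod_{t=1}^nP_J(x_t/x_1\cdots x_{t-1}),\qquad W_J(x)=|A|^nP_J(x),\qquad L_J(x)=\frac1n\log W_J(x),$$

where $\log=\log_2$. A *mixture* of methods is defined by a convex combination of their functions $P_J$. A method is *polynomial* if a Turing machine prints its stakes, as rational fractions, in time polynomial in $t$.

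An *automaton* $\alpha$ with $S$ states consists of a probability row vector $\mu$ and nonnegative $S\times S$ matrices $\Pi_a$, $a\in A$, whose sum is stochastic. It defines a method by

$$P_\alpha(x)=\mu\,\Pi_x\mathbf 1,\qquad \Pi_x=\Pi_{x_1}\cdots\Pi_{x_n}.$$

This class includes the Bayesian predictors of all hidden Markov models. We call $\alpha$ *deterministic* if its initial state is fixed and each next state is determined by the current state and letter. We call it *rational* if all the entries are rational. The automata of [18] are deterministic and rational. The *regret* of $J$ is

$$R_J(n,S)=\sup\{L_\alpha(x)-L_J(x):\ x\in A^n,\ \alpha\text{ has at most }S\text{ states}\}.$$

Table I illustrates the results, with $\pi$ denoting the new method. Up to factors $S^{o(1)}$, the length that guarantees regret $\varepsilon$ on binary words is $S^{1/\varepsilon}$ by (1), and $S^{1+1/(2\varepsilon)}$ for $\pi$. For $\varepsilon=0.05$ these are $S^{20}$ and $S^{11}$.

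**TABLE I.** Limiting regret for $A=\{0,1\}$ and $S=n^c$

| | In general | $c=0.05$ | $c=0.1$ | $c=0.2$ |
|---|---|---|---|---|
| $\rho$, at least (for $n=2^k-1$) | $c$ | 0.050 | 0.100 | 0.200 |
| $\pi$, at most | $c/(2-2c)$ | 0.027 | 0.056 | 0.125 |
| Any polynomial method, at least (conditional) | $c/2$ | 0.025 | 0.050 | 0.100 |

## 2. Low-Rank Prediction

Let $U$ be a set of $M\ge2$ elements. Pairs $z_t=(u_t,v_t)\in U^2$, $t=1,\dots,T$, are revealed one at a time, and a distribution $Q_t$ on $U^2$ must be announced before $z_t$. We regard functions on $U^2$ as $M\times M$ matrices. The aim is to compete with every distribution that is a sum of $S$ nonnegative matrices of rank one, when $T$ is not much larger than $SM$.

From independent samples, such distributions can be estimated efficiently in $L_1$ distance [13, 14]. Here the sequence is arbitrary and the loss is logarithmic, hence unbounded. We use matrix exponential weights, which were applied to matrix prediction with Lipschitz losses in [11]. The quadratic correction in the exponent comes from [21, 8]. Choosing a forecast so that a potential cannot grow goes back to [3], and row and column counts are also used for regularization in [14]. To handle the logarithmic loss, we add a truncation of its gradient at a range of scales.

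Write $\langle G,P\rangle=\sum_zG(z)P(z)$. Let $\|\cdot\|$ be the spectral norm and $\|\cdot\|_*$ the trace norm, so that $\langle G,P\rangle\le\|G\|\,\|P\|_*$. The indicator matrix of $E\subset U^2$ is $1_E$. The symmetric matrix

$$\widehat G=\begin{pmatrix}0&G\\G^{\mathsf T}&0\end{pmatrix}$$

has norm and largest eigenvalue equal to $\|G\|$. The order $\preceq$ is the positive semidefinite order. We use the Golden–Thompson inequality [22]: $\operatorname{tr}e^{H+K}\le\operatorname{tr}(e^He^K)$ for real symmetric $H,K$.

The algorithm has as parameters $T\ge M$ and a power of two $\eta$ with $1/T\le\eta\le1/4$. Let $D=4^d$ be the least power of four with $D\ge4MT/\eta$, and put $\gamma_j=2^{-j-d-2}$. For $j=1,\dots,d$ it keeps a symmetric $2M\times2M$ matrix $H_j$, initially zero. Round $t$ has four steps.

1. Approximate every entry of the upper right $M\times M$ block of $e^{H_j}$, within $1/D$, by a multiple of $1/D$. Let $X_j$ be $\gamma_j$ times the resulting matrix.

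2. Let $E_j$ be the set of positions of the $4^j/\eta$ largest positive entries of $X_j$, or of all positive entries if there are fewer. Put
$$Z_j=\sum_{z\in E_j}X_j(z),\qquad Z=\sum_jZ_j,\qquad Y(z)=\frac1Z\sum_{j:\,z\in E_j}X_j(z).$$
If $Z=0$, let $Y$ be uniform.

3. Let $\tau(u)=1+|\{i<t:u_i=u\}|$ and $\tau'(v)=1+|\{i<t:v_i=v\}|$. Announce
$$Q_t(u,v)=(1-\eta)Y(u,v)+\eta\,\frac{\tau(u)+\tau'(v)}{2M(M+t-1)}.$$

4. After seeing $z_t$, put
$$g_{jt}=\min\{4^j,\,1/Q_t(z_t)\},\qquad G_{jt}=g_{jt}1_{\{z_t\}}-(1+3\eta)1_{E_j},$$
and add $\gamma_j\widehat G_{jt}-\gamma_j^2\widehat G_{jt}^{\,2}$ to $H_j$.

Each $Q_t$ is a probability distribution. Since $M+t-1\le2T$,

$$Q_t(u,v)\ge\frac{\tau(u)+\tau'(v)}D\ge\frac1D. \tag{2}$$

**Theorem 1.** *The algorithm runs in time polynomial in $T$. Let $P$ be a distribution on $U^2$ that is a sum of at most $S$ nonnegative matrices of rank one. Then, for every sequence of pairs and every $t\le T$,*

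$$\sum_{i=1}^t\log\frac{P(z_i)}{Q_i(z_i)}\le C_0\left(\eta T+\sqrt{\frac{SMT\log^5T}{\eta}}\right), \tag{3}$$

*where $C_0$ is an absolute constant.*

*Proof.* We bound the norms of the sums $\sum_iG_{ji}$, and then test these sums against suitable parts of $P$.

*The potential.* Consider round $t$. If $z_t\notin E_j$, then either $X_j(z_t)\le0$, or $E_j$ contains $4^j/\eta$ entries that are all at least $X_j(z_t)$. In both cases $g_{jt}X_j(z_t)\le\eta Z_j$. For the other indices,

$$\sum_{j:\,z_t\in E_j}g_{jt}X_j(z_t)\le\frac{ZY(z_t)}{Q_t(z_t)}\le\frac Z{1-\eta}\le(1+2\eta)Z.$$

Adding these estimates gives

$$\sum_j\langle G_{jt},X_j\rangle\le0. \tag{4}$$

We have $\|1_{E_j}\|\le|E_j|^{1/2}\le2^j/\sqrt\eta$, as well as $1+3\eta\le2$ and $2/\sqrt\eta\le2^d$. Hence $\|G_{jt}\|\le4^j+2^{j+d}$, and $\gamma_j\|G_{jt}\|\le1/2$. For $|y|\le1/2$ one has $e^{y-y^2}\le1+y$. By the Golden–Thompson inequality, step 4 therefore increases $\operatorname{tr}e^{H_j}$ by at most

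$$\gamma_j\operatorname{tr}\big(e^{H_j}\widehat G_{jt}\big)\le2\langle G_{jt},X_j\rangle+\frac{M^2}D.$$

The last term accounts for the rounding in step 1, since the entries of $\gamma_jG_{jt}$ are at most $1/2$ in absolute value. It does not exceed $M/T$. The sum $\sum_j\operatorname{tr}e^{H_j}$ starts at $2Md$, so (4) gives, at all times,

$$\sum_j\operatorname{tr}e^{H_j}\le3Md,\qquad\text{and hence}\qquad H_j\preceq\ln(3Md)\,I. \tag{5}$$

*The quadratic terms.* For symmetric matrices, $(K-K')^2\preceq2K^2+2K'^2$. Thus

$$\widehat G_{ji}^{\,2}\preceq2g_{ji}^2\Delta_i+\frac{8\cdot4^j}\eta I,$$

where $\Delta_i$ is diagonal, with a one at $u_i$ in the first half, a one at $v_i$ in the second half, and zeros elsewhere. When a given row or column occurs for the $p$th time, (2) gives $g_{ji}\le\min\{4^j,D/p\}$. So each entry of $\sum_ig_{ji}^2\Delta_i$ is at most

$$\int_0^\infty\min\{4^j,D/y\}^2\,dy=2\cdot4^jD.$$

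Since $8T/\eta\le D$, we obtain $\gamma_j^2\sum_i\widehat G_{ji}^{\,2}\preceq5\gamma_j^24^jD\,I=\frac5{16}I$. With (5) and the definition of $H_j$, this yields

$$\Big\|\sum_{i\le t}G_{ji}\Big\|\le2^{j+2}\sqrt D\,\big(1+\ln(3Md)\big). \tag{6}$$

*The decomposition of $P$.* Write $P=\sum_sa_sb_s^{\mathsf T}$ with nonnegative vectors, normalized so that $\|b_s\|_1=1$ and $\sum_s\|a_s\|_1=1$. For $p\ge0$, obtain $a_{sp}$ from $a_s$ by keeping the entries in $(2^{-p-1},2^{-p}]$ and setting the others to zero. Define $b_{sq}$ in the same way, and let

$$P^{(h)}=\sum_s\sum_{p+q=h}a_{sp}b_{sq}^{\mathsf T},\qquad h\ge0.$$

These matrices sum to $P$, and every nonzero entry of $P^{(h)}$ exceeds $2^{-h-2}$. We have $\|a_{sp}\|_2^2\le2^{-p}\|a_{sp}\|_1$, and similarly for $b_{sq}$. Two applications of the Cauchy–Schwarz inequality give

$$\|P^{(h)}\|_*\le2^{-h/2}\sum_s\sum_{p+q=h}\sqrt{\|a_{sp}\|_1\|b_{sq}\|_1}\le2^{-h/2}\sum_s\sqrt{\|a_s\|_1}\le2^{-h/2}\sqrt S.$$

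Put $B=1+\ln D$. Assign $h$ to the least $j\in\{1,\dots,d-1\}$ with $B4^{-j}\le2^{-h-2}$, or to $j=d$ if there is none. Let $P_j$ be the sum of the $P^{(h)}$ assigned to $j$. For $j<d$, all nonzero entries of $P_j$ are at least $B4^{-j}$.

Every $h$ assigned to $j$ satisfies $2^{-h-2}<B4^{-(j-1)}$; for $j=1$ this follows from $B\ge1$. Summing a geometric series, we get

$$\|P_j\|_*\le14\sqrt{SB}\;2^{-j},\qquad j=1,\dots,d. \tag{7}$$

*The logarithmic loss.* We claim that in every round

$$\ln\frac{P(z_i)}{Q_i(z_i)}\le\sum_jg_{ji}P_j(z_i)-1. \tag{8}$$

If $g_{ji}=1/Q_i(z_i)$ for all $j$ with $P_j(z_i)>0$, this is the inequality $\ln y\le y-1$. Otherwise some $j$ has $P_j(z_i)>0$ and $g_{ji}=4^j<1/Q_i(z_i)$. By (2), $j<d$, so $g_{ji}P_j(z_i)\ge B$. The right side of (8) is then at least $\ln D$, while the left side is at most $\ln D$ by (2).

The $P_j$ are nonnegative and have total mass 1, so $\sum_j\langle1_{E_j},P_j\rangle\le1$ in each round. Summing (8) and using (6) and (7), we find

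$$\sum_{i\le t}\ln\frac{P(z_i)}{Q_i(z_i)}\le3\eta t+\sum_j\Big\langle\sum_{i\le t}G_{ji},P_j\Big\rangle\le3\eta T+56\,d\,\big(1+\ln(3Md)\big)\sqrt{SBD}.$$

Since $D\le16MT/\eta\le16T^3$, this gives (3).

*The running time.* By (5), the entries of $e^{H_j}$ are bounded by $3Md$. Hence the entries of $X_j$, $Q_t$ and $G_{jt}$ are fractions with $O(\log T)$ digits, and those of $H_j$ have $O(T\log T)$ digits. Also $\|H_j\|\le T$, so $O(T)$ terms of the exponential series, summed exactly, give the precision required in step 1. The other steps use only sorting and rational arithmetic. ∎

## 3. Finite-Automata Prediction

We first define a method $\sigma$. Divide time into epochs $\{T,\dots,2T-1\}$, where $T=1,2,4,\dots$. At the start of an epoch, $\sigma$ divides its capital equally among the following players, each of whom gambles separately until the epoch ends.

- One player always stakes equally on all letters.
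- There is one player for each integer $\ell\ge1$ with $|A|^\ell\le T$ and each power of two $\eta\in[1/T,1/4]$. This player cuts the epoch into blocks $uv$ with $u,v\in U=A^\ell$ and runs the algorithm of Section 2 on these pairs, with parameters $T$ and $\eta$. Within the $i$th block its stakes are the successive conditional probabilities of $Q_i$.

There are at most $1+\log^2T$ players, so $\sigma$ is polynomial.

Next recall the method $\rho$ of [18]. The Krichevsky–Trofimov method $\rho_j$ of order $j\ge0$ [17] stakes equally in the first $j$ games. After that it stakes $(n_a+1/2)/(\sum_bn_b+|A|/2)$ on $a$. Here $n_a$ is the number of times the current *context*, the last $j$ letters, has previously been followed by $a$. The method $\rho$ is the mixture of all the $\rho_j$ with the weights given by Levenshtein's code for the integers. On words of length $n$ all terms with $j\ge n$ coincide, so $\rho$ is polynomial.

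The third component is a standard slow enumeration, which takes care of each fixed automaton. Let $\alpha_i$ be the rational automaton whose list of entries is encoded by the binary expansion of $i$, or a fixed rational automaton if $i$ is not a valid code. Let $\omega_i$ stake equally in the first $i$ games and then copy the stakes of $\alpha_i$, using equal stakes where these are undefined. Let $\omega$ be the mixture of the $\omega_i$, $i\ge1$, with weights $1/(i(i+1))$. Again the terms with $i\ge n$ coincide, so $\omega$ is polynomial.

The method $\pi$ is defined by

$$P_\pi=\tfrac13\,(P_\sigma+P_\rho+P_\omega).$$

**Theorem 2.** *The method $\pi$ is polynomial. There is a constant $C$, depending only on $|A|$, such that for all $n\ge2$, $S\ge1$ and $\ell\ge1$,*

$$R_\pi(n,S)\le\frac{\log S}{2\ell}+C\left(\frac{S|A|^\ell\log^5n}{n}\right)^{1/3}. \tag{9}$$

*Consequently, for fixed $c<1$ and $n\to\infty$, uniformly in $2\le S\le n^c$,*

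$$R_\pi(n,S)\le(1+o(1))\,\frac{\log|A|\,\log S}{2\log(n/S)}. \tag{10}$$

*Moreover, for each rational automaton $\alpha$ there is a constant $C(\alpha)$ such that, for all $n\ge1$ and $x\in A^n$,*

$$L_\alpha(x)-L_\pi(x)\le\frac{C(\alpha)}n,\qquad L_\rho(x)-L_\pi(x)\le\frac2n. \tag{11}$$

The new content is in (9) and (10). The inequalities (11) show that nothing is given up for them: $\pi$ inherits the guarantees of $\rho$ up to $2/n$, and it satisfies the bound stated in [18, Theorem 3] without the factor $\log n$.

*Proof.* Fix $\ell$, a word $x\in A^n$, and an automaton $\alpha$ with $S$ states and $P_\alpha(x)>0$. For $u,v\in A^\ell$ put

$$P(u,v)=\frac1S\,\mathbf 1^{\mathsf T}\Pi_u\Pi_v\mathbf 1=\frac1S\sum_{s=1}^S(\mathbf 1^{\mathsf T}\Pi_u)_s\,(\Pi_v\mathbf 1)_s.$$

This is a distribution of the kind required in Theorem 1. After any past of positive probability, $\alpha$ gives the block $uv$ the probability $\mu'\Pi_u\Pi_v\mathbf 1$ for some probability vector $\mu'$. Therefore

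$$P_\alpha(uv/\text{past})\le S\,P(u,v). \tag{12}$$

Paying a factor $S$ per block is the idea of [18]. The factorization through the middle state is familiar from spectral learning [12].

Let $\Lambda=S|A|^\ell\log^5n$. Consider an epoch with $T\le n$, and let $y$ be the part of $x$ lying in it. We show that

$$\log\frac{P_\alpha(y/\text{past})}{P_\sigma(y/\text{past})}\le\frac{|y|\log S}{2\ell}+O\big(\Lambda^{1/3}T^{2/3}\big). \tag{13}$$

The division of capital costs at most $\log(1+\log^2T)=O(T^{2/3})$, so it suffices to find one player who satisfies (13).

If $T<64\Lambda$, the player with equal stakes loses at most $T\log|A|\le4\Lambda^{1/3}T^{2/3}\log|A|$.

If $T\ge64\Lambda$, choose a power of two $\eta$ with

$$\tfrac12(\Lambda/T)^{1/3}<\eta\le(\Lambda/T)^{1/3}.$$

Then $|A|^\ell\le T$ and $1/T\le\eta\le1/4$, so the player $(\ell,\eta)$ exists. By (12) and (3), its loss relative to $\alpha$ on the complete blocks of $y$ is at most

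$$\frac{|y|\log S}{2\ell}+C_0\big(\eta T+\sqrt{\Lambda T/\eta}\big)\le\frac{|y|\log S}{2\ell}+3C_0\Lambda^{1/3}T^{2/3}.$$

By (2), an incomplete last block costs at most $\log D=O(\log T)$. This proves (13).

Summing over the epochs gives

$$\log\frac{P_\alpha(x)}{P_\sigma(x)}\le\frac{n\log S}{2\ell}+O\big(\Lambda^{1/3}n^{2/3}\big),$$

and (9) follows from $P_\pi\ge P_\sigma/3$.

For (10), take the largest $\ell$ with $S|A|^\ell\log^{11}n\le n$. Then $\ell=(1-o(1))\log(n/S)/\log|A|$. The last term of (9) is at most $C/\log^2n$, which is negligible compared with the first.

Finally, (11) follows from $P_\pi\ge P_\rho/3$ and from

$$P_\pi(x)\ge\frac{|A|^{-i}}{3i(i+1)}\,P_{\alpha_i}(x).\qquad∎$$

## 4. Markov Prediction

From now on $A=\{0,1\}$. We show that the advantage of $\pi$ over $\rho$ concerns the actual regret, and not only the known bounds for it. One family of automata serves both here and in Section 5.

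Let $k,m\ge1$, and let $r\le km$ be a positive multiple of $m$. Take tables $f_1,\dots,f_k:\{0,1\}^m\to\{0,1\}^r$, a word $w\in\{0,1\}^r$, and a number $0\le\nu<1/2$. For a block $z=y_1\cdots y_k$ made of pieces $y_j\in\{0,1\}^m$, put

$$F(z)=f_1(y_1)\oplus\cdots\oplus f_k(y_k).$$

The *register method* cuts the input into blocks of length $km$. At position $p\le r$ of a block it stakes $1-\nu$ on the $p$th bit of $F(z)$, where $z$ is the preceding block. In the first block it uses $w$ in place of $F(z)$. At all other positions it stakes equally.

**Lemma.** *The register method is realized by a deterministic automaton with at most $km2^{r+m}$ states.*

*Proof.* The state consists of the position in the block, an $r$-bit register, and an $m$-bit buffer for the current piece. At the start of a block the register holds the predicted word. Each of its bits is used for a stake and then overwritten by the letter that appears. After $r$ letters the register holds $y_1\cdots y_{r/m}$, and the same transition replaces this by $\bigoplus_{j\le r/m}f_j(y_j)$. Whenever a later piece $y_j$ is completed, $f_j(y_j)$ is added. At the end of the block $z$ the register holds $F(z)$. ∎

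**Theorem 3.** (a) *If $n=2^k-1$ and $4k\le S\le n$, then, even for deterministic rational automata,*

$$R_\rho(n,S)\ge\frac{\log S-\log k-2}{k}-O\!\left(\frac{k^2}n\right).$$

(b) *There are a deterministic rational automaton $\alpha$ with two states and a constant $c_0>0$ such that, for every sufficiently large power of two $n$, some $x\in\{0,1\}^n$ satisfies $L_\alpha(x)-L_\rho(x)\ge c_0/\sqrt n$.*

Part (a) gives the first row of Table I. Part (b) rules out the rate $C(\alpha)\log n/n$ for $\rho$.

*Proof.* Put $\Phi(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. On nonnegative integers $\Phi$ is nondecreasing in each argument, and lowering one argument by 1 lowers it by at most $\log(a+b)+2$.

Suppose a context is followed $a$ times by 0 and $b$ times by 1, with $a+b\ge1$. The product of the stakes of $\rho_j$ in this context is the average of $\theta^a(1-\theta)^b$ under the arcsine law [17]. Its ratio to the maximum $2^{-\Phi(a,b)}$ is less than 1, and is $O((a+b)^{-1/2})$ by Stirling's formula. Hence there is an absolute constant $\kappa>0$ such that

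$$-\log P_{\rho_j}(x)\ge\sum_{\text{contexts that occur}}\big(\Phi(a,b)+\kappa\big). \tag{14}$$

(a) Let $x$ be one period of a maximal-length shift register sequence of order $k$ [9]. Such a sequence satisfies a linear recurrence of order $k$ modulo 2, and every nonzero word of length $k$ occurs exactly once per period.

For $j\ge k$ no context repeats in $x$, so $P_{\rho_j}(x)=2^{-n}$. For $j<k$, consider the table in which every word of length $j+1$ has count $2^{k-j-1}$. Its sum of $\Phi$ is $2^k$. The true counts arise from it by $j+1\le k$ unit deletions: one for the zero word and $j$ for the boundary. By (14), $-\log P_{\rho_j}(x)\ge n-k(k+2)$. Consequently $L_\rho(x)\le k(k+2)/n$.

Now put $r=\lfloor\log(S/(2k))\rfloor$, so that $1\le r\le k$. The $r$ letters following a block of length $k$ are a linear function of that block. By the lemma, with $m=1$ and $\nu=0$, an automaton with $k2^{r+1}\le S$ states predicts the first $r$ letters of every block without error. For it, $\log W_\alpha(x)\ge r\lfloor n/k\rfloor$, and (a) follows.

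(b) Let $n=2^{k+1}$. Take a de Bruijn word $y$ of length $2^k$, which contains every word of length $k$ exactly once when read cyclically [9]. Put $x=y_10y_20\cdots y_{2^k}0$. Let $\alpha$ stake equally at odd positions and stake everything on 0 at even positions. Then $P_\alpha(x)=2^{-n/2}$.

A context containing a 1 determines the parity of the position. For $j\ge2k$, every nonzero context therefore occurs at most once, and the zero context at most twice. So $P_{\rho_j}(x)\le2^{1-n}$.

For $j<2k$, first count cyclically. At odd positions each context is followed by 0 and 1 equally often. The zero context occurs at $a=2^{k-\lfloor j/2\rfloor}$ odd positions. It also occurs at no fewer than $a/2$ even positions, where it is followed by 0. Since $\Phi(a,a/2)\ge4a/3$, the sum of $\Phi$ is at least $2^k+a/3$. At least $2^{j/2}$ different contexts occur. Passing to the true counts requires $j$ unit deletions, so (14) gives

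$$-\log P_{\rho_j}(x)\ge\frac n2+\frac{2^{k-j/2}}3+\kappa2^{j/2}-O(k^2).$$

By the inequality of arithmetic and geometric means, this is at least $n/2+c_0\sqrt n$ for some $c_0>0$ and all large $n$. That bound thus holds for every $j$, and therefore for the mixture $\rho$. ∎

## 5. The Efficiency of Polynomial Prediction for Classes of Random Processes

An automaton $\alpha$ also defines a random process with distribution $P_\alpha$. For this process $\alpha$ is the best method on average, and its average precision $\mathbf E_\alpha L_\alpha(x)$ equals $1-H(x)/n$, where $H$ is the Shannon entropy. By Theorem 2, $\pi$ comes within $c/(2-2c)+o(1)$ of this value for every such process with at most $n^c$ states. No stationarity or mixing is required.

The converse rests on the noisy $k$-XOR problem, also called sparse LPN. An *equation* in $V$ binary variables is a uniformly random set of $k$ variables together with a one-bit label. In the *planted* case, one uniformly random assignment is hidden, and each label is the parity of its values on the set, flipped independently with probability $\nu$. In the *null* case, the labels are independent fair bits.

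**Hypothesis X.** *For every fixed $k\ge3$ and $0<\nu<1/2$, no family of circuits of size polynomial in $V$, given $\lfloor V^{(k-1)/2}\rfloor$ equations, distinguishes the two cases with error at most $1/10$ in each for infinitely many $V$.*

This is a form of the usual conjecture, going back to [1], that the problem is hard with $V^{k/2-\Omega(1)}$ equations. Evidence is given in [7, 16, 2]. Hard parity and constraint problems were embedded into finite-state models in [20, 10, 5]. To get the sharp constant, we let the predicted bits of each block also serve as part of the next equation.

**Theorem 4.** *Assume Hypothesis X. Let $J$ be a polynomial method on $\{0,1\}$, and let $0<\varepsilon<c<1$. For all sufficiently large $n$ there is a deterministic rational automaton $\alpha$ with at most $n^c$ states such that*

$$\mathbf E_\alpha\big[L_\alpha(x)-L_J(x)\big]\ge\frac c2-\varepsilon,\qquad x\in\{0,1\}^n.$$

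*In particular, $R_J(n,n^c)\ge c/2-o(1)$.*

Under the hypothesis, then, no polynomial method satisfies (10) with 2 replaced by a number $b>2$. Indeed, $c/(b(1-c))<c/2$ for small $c$.

*Proof.* Fix a large integer $k$ and a small power of two $\nu$. Put

$$m=\Big\lceil\frac{2\log n}{k-2}\Big\rceil,\qquad N=2^m,$$

so that $n\le N^{k/2-1}$. Let $r$ be the largest multiple of $m$ with $km2^{r+m}\le n^c$. Then $r<km$ and

$$\frac r{km}\ge\frac{c(k-2)}{2k}-\frac2k-o(1).$$

Let $h_2$ be the binary entropy function. We choose $k$ and $\nu$ so that $(1-h_2(\nu))\,r/(km)\ge(c-\varepsilon)/2$ for large $n$. In particular, $r=\Theta(\log n)$.

Let $\alpha$ be the automaton of the lemma with uniformly random tables and initial word, and draw $x$ from $P_\alpha$. Each predicted position contributes $1-h_2(\nu)$ to the expectation of $\log W_\alpha(x)$, and the other positions contribute 0. Thus

$$\mathbf EL_\alpha(x)\ge\frac{c-\varepsilon}2-o(1).$$

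Since $L_J\le1$ always, we have $\mathbf EL_J(x)\le(\log n)/n+p_n$, where $p_n=\Pr\{W_J(x)\ge n\}$. It suffices to prove that $p_n\to0$, for then averaging gives the required $\alpha$. Suppose instead that $p_n\ge2\delta>0$ for infinitely many $n$.

*A test for independent records.* A *record* is a pair $(z,w)$, where $z$ is uniform in $\{0,1\}^{km}$ and $w\in\{0,1\}^r$. For $0\le i\le r$, define a distribution $\mathcal D_i$ on lists of $n$ records. First choose uniform tables; given the tables, the records are independent. The first $i$ bits of $w$ are those of $F(z)$, flipped independently with probability $\nu$. The remaining bits are fair.

Given a list, choose $w_0\in\{0,1\}^r$ uniformly. For $t=1,\dots,K$, where $K=\lceil n/(km)\rceil$, take the first unused record $(z_t,w_t)$ in which $z_t$ begins with $w_{t-1}$. The test accepts if some search fails. Otherwise it accepts if $W_J(x)\ge n$, where $x$ consists of the first $n$ letters of $z_1\cdots z_K$.

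For the analysis, extend the list to an infinite one, on which almost surely no search fails. Given the tables, the sublists belonging to the $2^r$ prefixes are independent sequences of independent, identically distributed records. Each step therefore draws a fresh record conditioned only on its prefix.

Under $\mathcal D_r$, the word built from the infinite list has the distribution that defines $p_n$. The actual test either builds the same word or accepts because of a failure. So it accepts with probability at least $p_n$.

Under $\mathcal D_0$, that word is uniform. Hence $\mathbf EW_J(x)=1$ and $\Pr\{W_J(x)\ge n\}\le1/n$. Also $w_0,\dots,w_{K-1}$ are independent and uniform, and $K\le n/4$ for large $n$. By the Chernoff bound, except with probability $2^{r+1}\exp(-\Omega(n^{1-c}))$, each prefix is requested at most $n2^{-r-1}$ times and occurs at least that often among the first $n$ records. So the test accepts with probability $o(1)$.

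It follows that for infinitely many $n$ there is an $i$ such that the acceptance probability under $\mathcal D_i$ exceeds that under $\mathcal D_{i-1}$ by at least $\delta/r$.

*A test for equations.* Take $V=kN$ variables, indexed by pairs $(j,y)$ with $1\le j\le k$ and $y\in\{0,1\}^m$. Keep only the equations that contain exactly one variable $(j,y_j)$ for each $j$. Such an equation is a uniform word $z=y_1\cdots y_k$ with a label. Each equation is kept with probability at least $k!/k^k$. Since $V^{(k-1)/2}\ge n\sqrt N$, at least $nr^3$ equations are kept with probability $1-o(1)$.

Form $r^3$ groups of $n$ kept equations. For each group, choose a fresh uniform assignment and add its parities to the labels. In the planted case, this makes the hidden assignments of the groups uniform and independent. Turn each equation into a record by using its label as bit $i$ of $w$. Generate the earlier bits from fresh tables for that group, with noise $\nu$, and let the later bits be fair.

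The resulting lists are independent. Their distribution is $\mathcal D_i$ in the planted case and $\mathcal D_{i-1}$ in the null case. Run the first test on every list, and compare the frequency of acceptance with the midpoint of the two acceptance probabilities. By Hoeffding's inequality, this comparison errs with probability at most $\exp(-\delta^2r/2)=o(1)$.

The values of $n$ and $i$, the threshold, and a best choice of the random bits can be built into a circuit. Its size is polynomial in $V$, because $J$ is polynomial and $k$ is fixed. This contradicts Hypothesis X. ∎

Under Hypothesis X, the best limiting regret of polynomial methods against $n^c$ states thus lies between $c/2$ and $c/(2-2c)$, both for individual binary words and on average. It equals $c/2+O(c^2)$ as $c\to0$. Its exact value for fixed $c$ remains open, and for $c\ge1/2$ we obtain no improvement on (1).
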